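# Sharp Settling Times for Screw Extrusion Through a Melting Zone

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Stefan models of screw extrusion separate the granules from the melt by a sharp interface. We consider a one-dimensional model with constant screw speed, a hot barrel and one barrel heat transfer coefficient, and we account for the latent heat carried by the moving polymer. Above an explicit screw speed, no inlet control can maintain a sharp interface. Steady operation then involves a partially molten zone, in which the heat equation degenerates to transport. Let τ be the time a particle spends in this zone. For small perturbations of such a steady state, the infimal time of exact recovery with a solid feed is τ when the initial enthalpy is known. It is 2τ under feedback from the inlet temperature and the melt front position. No feedback that rests at the steady state does better, even if it measures the entire temperature field. Our feedback uses an exact model and exact measurements, needs arbitrarily small input corrections, and brings every bounded initial state to the steady state in finite time.*

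## 1 Introduction

Screw extrusion allows a 3D printer to work directly from polymer granules, which are conveyed along a heated barrel, melted, and pushed through the nozzle. The printing rate is set by the screw speed. The thermal state must therefore be regulated at high speed, with a barrel hot enough to melt the feed.

Koga, Straub, Diagne and Krstic [1] described this process by a two-phase Stefan problem with advection. They designed an inlet cooling law that uses the inlet temperature and the interface position. Their stability theorem assumes a barrel at the melting temperature, no nozzle heating and a static melt. The hot barrel is treated by simulation, at speeds of 2–50 mm/s.

Among related control results, backstepping and enthalpy methods stabilize one-phase Stefan problems by output feedback [2, 3], and the two-phase problem at an isothermal state by state feedback [4]. Local exact controllability is known for one phase [5], and for two phases with a control in each [6]. For the isothermal target of [6], one control is not enough. Barbu [7] steers a regularized model so that its phase transition region covers a prescribed set. Delay compensation has been developed for mass transport models of extruders [8, 9]. To our knowledge, exact control through a partially molten region has not been studied.

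Such a region arises in the operating range of [1]. The interface law used there charges latent heat to the motion of the interface relative to the barrel. Conservation of energy charges it to the motion relative to the polymer, as in continuous casting [10]. With this correction, the melt cannot conduct enough heat upstream to melt a fast feed at a single point. The barrel melts it over an interval, which we call the *melting zone*. This is the mushy region known from volumetric heating [11–13]. Its temperature is constant, so it conducts no heat and its melt fraction is invisible to temperature sensors.

Under Assumptions 1–3 below (hot barrel, fast screw, and a setpoint that leaves room for melting), this paper goes beyond [1] by:

- proving that no input can maintain a sharp interface, and constructing the steady states with a melting zone;
- proving that, near such a steady state, the state can be reconstructed exactly from the two measurements of [1], and steered exactly from the inlet, each in any time larger than the transit time $\tau$ of the zone;
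- constructing an output feedback that settles globally in finite time and locally in any time larger than $2\tau$;
- and proving that $\tau$ is optimal among inputs with a solid feed, and $2\tau$ among temperature feedbacks that rest at the steady state.

The results concern weak solutions, and no regularity of the free boundaries is assumed. The control is built on time slices that follow the particles through the melting zone, where the delay disappears. On these slices, a short linear correction reduces a perturbation of size $\epsilon$ to size $\epsilon^{1.1}$.

Several tools are borrowed. The linear correction combines the moment method [14] with flatness [15, 16], and the linearized melt front is a point mass, as in [17]. The iteration on shrinking time intervals is in the spirit of [18–20]. The use of barriers resembles improvement of flatness for free boundaries [21].

Section 2 presents the model and Section 3 its steady states. Sections 4 and 5 treat estimation and control. The main theorem is in Section 6. Section 7 evaluates the assumptions for the example of [1], and Section 8 concludes.

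## 2 Thermodynamic Model with a Melting Zone

### 2.1 Energy balance

The polymer moves along $(0,L)$ at speed $b$. For $i\in\{s,l\}$ (solid, liquid), let $\rho_i,c_i,k_i$ be the density, heat capacity and conductivity. Let $T_m$ and $T_b$ be the melting and barrel temperatures, $\Delta H$ the heat of fusion, and $q_m$ the nozzle heat flux.

**Assumption 1.** All parameters are constant, $b>0$, $T_b>T_m$ and $q_m\ge0$. The barrel heat transfer coefficient $\bar h>0$ is the same in all phases.

Set
$$\alpha_i=\frac{k_i}{\rho_ic_i},\qquad h_i=\frac{\bar h}{\rho_ic_i},\qquad \ell=\rho_s\Delta H,\qquad f=\bar h(T_b-T_m).$$
The state is the enthalpy $u$. It equals $\rho_sc_s(T-T_m)<0$ in the solid and $\ell+\rho_lc_l(T-T_m)>\ell$ in the melt. Material with $0\le u\le\ell$ has temperature $T_m$ and is called *mushy*. Define
$$\beta(u)=\alpha_s\min(u,0)+\alpha_l(u-\ell)^+,\qquad F(u)=f-h_s\min(u,0)-h_l(u-\ell)^+ .$$
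Then $\theta=\beta(u)=k_i(T-T_m)$ represents the temperature, and the model is
$$u_t+G_x=F(u),\qquad G=bu-\theta_x, \tag{1}$$
$$G(0,t)=bU(t),\qquad G(L,t)=b\ell+\frac b{\alpha_l}\theta(L,t)-q_m . \tag{2}$$
In each pure phase, (1) is the equation of [1]. At a sharp interface $x=S(t)$ it gives
$$\ell(\dot S-b)=\theta_x(S^-,t)-\theta_x(S^+,t). \tag{3}$$
The interface law of [1] has $\dot S$ in place of $\dot S-b$.

The input $U$ is the enthalpy of the feed. It is *admissible* if it is locally bounded and $U\le0$. The measurements are the melt front and the inlet temperature,
$$Y_1(t)=\inf\big(\{x:\theta(x,t)>0\}\cup\{L\}\big),\qquad Y_2(t)=\theta(0,t).$$

**Remark 1.** When the inlet is solid, the first condition in (2) is the inlet condition of [1] with cooling flux $q_f=bU-bY_2/\alpha_s$. When the nozzle is molten, the second is the condition $\theta_x(L,t)=q_m$ of [1]. Both hold near the steady states below. For a nozzle that is not molten, (2) is a modelling convention: the material that leaves always carries its latent heat.

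### 2.2 Well-posedness and comparison

A *solution* on $(x',x'')$ is a function $u$, bounded on bounded time intervals and weakly continuous in $t$, such that $\theta\in L^2_{\rm loc}(H^1)$ and
$$\frac d{dt}\int u\varphi\,dx=\int\big(u\varphi_t+G\varphi_x+F(u)\varphi\big)dx-\big[G\varphi\big]_{x'}^{x''}.$$
The boundary fluxes take their prescribed values, and the smooth function $\varphi$ vanishes at an end where no flux is prescribed. Sub- and supersolutions satisfy this with $\le$ and $\ge$ for $\varphi\ge0$. The letters $c,C$ denote positive constants that depend only on the parameters and the setpoint.

**Lemma 1.** *Let $u_1$ be a subsolution and $u_2$ a supersolution on $(x',x'')\times(t',t'')$, with $u_1\le u_2$ at time $t'$. Suppose that at $x'$ either*

*(a) the prescribed fluxes satisfy $G_1\le G_2$, or (b) $\theta_1\le\theta_2$ and both functions are solid in a fixed neighborhood of $x'$,*

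*and that at $x''$ either*

*(c) $x''=L$ with the outflow (2), or (d) $\theta_1\le\theta_2$.*

*Then $u_1\le u_2$.*

*Proof.* We use the duality method of [22]. Put $w=u_1-u_2$ and $z=\theta_1-\theta_2$. Then $z=aw$ and $F(u_1)-F(u_2)=-\kappa z$ with bounded $a,\kappa\ge0$. Take smooth, uniformly bounded $a_n\ge1/n$ and $\kappa_n\ge0$ with $\|a_n-a\|_{L^2}\le C/n$ and $\kappa_n\to\kappa$ in $L^2$. In case (b), take $a_n=\alpha_s$ near $x'$. Solve backward in time
$$\varphi_t+b\varphi_x+a_n(\varphi_{xx}-\kappa_n\varphi)=0,\qquad \varphi(\cdot,t'')=\varphi_*\in C_c^\infty,\quad\varphi_*\ge0 .$$
The boundary conditions are $\varphi_x=0$ in case (a), $\alpha_l\varphi_x+b\varphi=0$ in case (c), and $\varphi=0$ in cases (b) and (d). The maximum principle gives $0\le\varphi\le\max\varphi_*$.

Multiplying by $\varphi_{xx}$ gives
$$-\frac d{dt}\Big[\int\varphi_x^2+\frac b{\alpha_l}\varphi(x'')^2\Big]+\int a_n\varphi_{xx}^2\le b\,\varphi_x(x')^2+C\int\varphi^2 .$$
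The boundary term on the right vanishes in case (a) and is absorbed by the trace inequality in case (b). Hence $\iint a_n\varphi_{xx}^2$ is bounded, and $\iint w(a-a_n)\varphi_{xx}=O(n^{-1/2})$.

Now test the difference of the two inequalities with $\varphi$ and integrate $z_x\varphi_x$ by parts. The resulting boundary terms vanish or cancel in cases (a) and (c), and are nonpositive in cases (b) and (d). Thus
$$\int w(t'')\varphi_*\le\int w(t')\varphi(t')+\int_{t'}^{t''}(G_1-G_2)\varphi\big|_{x'}dt+o(1). \tag{4}$$
Both integrals on the right are nonpositive, and $\varphi_*$ and the final time are arbitrary. ∎

**Lemma 2.** *For bounded initial data and a locally bounded input, (1)–(2) has a unique solution, and $\theta$ is continuous in $(0,L)\times(0,\infty)$. With $\omega(x)=L+\alpha_l/b-x$ and $\lambda=b/\omega(0)$, any two solutions satisfy*
$$\int\omega|u_1-u_2|(t)\le e^{-\lambda t}\int\omega|u_1-u_2|(0)+b\,\omega(0)\int_0^te^{-\lambda(t-t')}|U_1-U_2|\,dt'. \tag{5}$$

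*Proof.* The function $e^{-\lambda(t''-t)}\omega$ is a supersolution of the backward problem above. It therefore dominates $\varphi$ if $\varphi_*\le\omega$. Now (4), applied in both orders, gives (5) and uniqueness.

For large $M$, the functions
$$u_-=-M\big(e^{bx/\alpha_s}+\alpha_s/\alpha_l\big),\qquad u_+=\ell+M\big(e^{bx/\alpha_l}+1\big) \tag{6}$$
have constant flux and are stationary sub- and supersolutions. Approximate $\beta$ uniformly by smooth $\beta_n$ with $0<\beta_n'\le C$ and $\beta_n=\beta$ outside $[-1,\ell+1]$, and smooth the data. The resulting uniformly parabolic problems have solutions $u_n$ [23], which lie between $u_-$ and $u_+$.

Testing with $\theta_n=\beta_n(u_n)$ bounds $\theta_n$ in $L^2(H^1)$, and hence $\partial_tu_n$ in $L^2((H^1)')$. Along a subsequence, $u_n$ converges in $C((H^1)')$, so $\iint(u_n-u_m)(\theta_n-\theta_m)\to0$. Since $\beta$ is monotone and Lipschitz, $\theta_n$ converges in $L^2$ to $\beta(u)$. Since $F(u)$ is a Lipschitz function of $\beta(u)$, the limit is a solution.

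Finally, test with $\zeta^2(\partial_t+b\partial_x)\theta_n$ for an interior cutoff $\zeta$. This bounds $\theta_n$ locally in $L^\infty(H^1)\cap H^1(L^2)$, which gives continuity. ∎

Where $\theta=0$, equation (1) reads $u_t+bu_x=f$. We call the lines $x=x_0+bt$ *particle paths*. If two solutions are mushy near a particle path, we may *glue* them along it. The function equal to the first upstream and to the second downstream is then a solution, with the input of the first.

## 3 Steady-State Analysis

### 3.1 Screw speed condition for a melting zone

For $\mu\in\mathbb C$, let $\Psi(x,\mu)$ solve
$$\alpha_l\Psi''+b\Psi'+(\mu-h_l)\Psi=0,\qquad\Psi(L)=1,\quad\Psi'(L)=-b/\alpha_l,$$
and put $\psi=\Psi(\cdot,0)$. From $\alpha_l\psi'+b\psi=-h_l\int_x^L\psi$ we get $\psi\ge1$, $\psi'<0$ and $b\int_x^L\psi\le\alpha_l(\psi(x)-1)$.

A steady melt on $(s,L)$ has enthalpy $\ell+v$, where
$$\alpha_lv''-bv'-h_lv+f=0,\qquad v(s)=0,\quad\alpha_lv'(L)=q_m .$$
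The maximum principle gives $v>0$ on $(s,L]$. Multiplying by $\psi$ gives the heat flux that the melt delivers to its front:
$$0<K(s):=\alpha_lv'(s)=\frac{q_m+f\int_s^L\psi}{\psi(s)}\le\bar K:=\max\{q_m,\ f\alpha_l/b\}. \tag{7}$$

**Assumption 2.** $b>\max\{\sqrt{f\alpha_l/\ell},\ q_m/\ell\}$. Equivalently, $\bar K<b\ell$.

**Proposition 1.** *Let Assumptions 1 and 2 hold. Consider a classical solution with a sharp interface $S(t)\in(0,L)$ satisfying (3), with $T\le T_m$ upstream and $T\ge T_m$ downstream. Whatever the input, its lifetime is at most $(b\ell-\bar K)^{-1}\int_{S(0)}^Lu(x,0)\psi\,dx$.*

*Proof.* The phase condition gives $\theta_x(S^-,t)\ge0$. By (3) and (7),
$$\frac d{dt}\int_S^Lu\psi\,dx=\psi(S)\big[K(S)-b\ell-\theta_x(S^-,t)\big]\le-(b\ell-\bar K).$$
The integral on the left is nonnegative. ∎

### 3.2 Steady-state solution

Let $s\in(0,L)$ be the setpoint of the melt front, and define
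$$\tau=\frac{\ell-K(s)/b}{f}>0,\qquad r=s-b\tau . \tag{8}$$

**Assumption 3.** The setpoint satisfies $r>0$.

Assumptions 1–3 are in force from now on. For $\xi\le0$, let $E$ solve
$$\alpha_sE''-bE'-h_sE+f=0,\qquad E(0)=E'(0)=0 .$$
Solving this equation shows that $E<0$, $E'>0$ and $E''<0$ for $\xi<0$. For $\xi>0$, put $E(\xi)=f\xi/b$. Define
$$\bar u(x)=\begin{cases}E(x-r),&x<s,\\ \ell+v(x),&x>s,\end{cases}\qquad U^*=E(-r)-\frac{\alpha_s}bE'(-r)<0 .$$
By (8) the flux is continuous, so $\bar u$ is a steady state with input $U^*$. It is solid on $(0,r)$, mushy on $(r,s)$ and molten on $(s,L)$. A particle crosses the melting zone in time $\tau$. At $s$ the enthalpy jumps by $K/b$, where $K=K(s)$.

The dependence on the setpoint is strictly monotone:
$$\frac{dr}{ds}=-\frac{K\psi'(s)}{f\psi(s)}>0,\qquad\frac{dU^*}{dr}<0,\qquad\partial_sv<0\ \text{ on }[s,L].$$
For the last inequality, note that $\partial_sv$ solves the homogeneous equation with zero slope at $L$ and value $-K/\alpha_l$ at $s$.

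Thus for small $|\epsilon|$ there is a steady state $\bar u^\epsilon$ with input $U^*+\epsilon$, increasing in $\epsilon$. Its two free boundaries and its melt profile differ from those of $\bar u$ by amounts between $c|\epsilon|$ and $C|\epsilon|$. We measure perturbations by the order intervals
$$\mathcal N(\epsilon)=\{u:\ \bar u^{-\epsilon}\le u\le\bar u^{\epsilon}\ \text{a.e.}\}.$$
A solution is *$\epsilon$-close* on a set if these inequalities hold there. By Lemma 1, $\mathcal N(\epsilon)$ is invariant under inputs with $|U-U^*|\le\epsilon$.

Fix a large constant $C_0$ and put $\sigma=C_0\epsilon$. An $\epsilon$-close solution is solid for $x<r-\sigma/4$, mushy for $r+\sigma/4<x<s-\sigma/4$, and molten for $x>s+\sigma/4$. The deviations $w=u-\bar u$ and $z=\theta-\bar\theta$ satisfy
$$|w|\le C\epsilon\ \text{ for }|x-s|>\sigma,\qquad\|w\|_{L^1}\le C\epsilon,\qquad|z|\le C\epsilon(|x-r|+\epsilon). \tag{9}$$

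### 3.3 Global attraction

By (5), the constant input $U^*$ makes $\bar u$ globally exponentially stable in $L^1$. We need the stronger fact that every solution enters the order intervals.

**Lemma 3.** *For every $M$ and small $\epsilon>0$, there is a time after which every solution with $|u(\cdot,0)|\le M$ and $|U-U^*|\le\epsilon$ lies in $\mathcal N(2\epsilon)$.*

*Proof.* We prove the upper bound; the lower bound is symmetric. By Lemma 1, it suffices to treat the solution $u$ with input $U^*+\epsilon$ that starts from a large supersolution (6). This solution is nonincreasing in time and tends to $\bar u^\epsilon$ in $L^1$. Since $N(t)=\int u$ is monotone and bounded, there are times $t_n\to\infty$ with $N'(t_n)\to0$.

Average (1) over $(t_n,t_n+k)$ and integrate in $x$. By monotonicity in time, the averaged flux differs from the steady flux $\bar G^\epsilon$, uniformly on $[0,L]$, by at most
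$$C\|u(t_n)-\bar u^\epsilon\|_{L^1}+|N(t_n+k)-N(t_n)|/k .$$
Letting $k\to0$ shows that $\theta(\cdot,t_n)$ is Lipschitz. As $n\to\infty$, we obtain $G(\cdot,t_n)\to\bar G^\epsilon$ in $L^\infty$ and $\theta(L,t_n)\to\bar\theta^\epsilon(L)$.

The difference $\bar G^{2\epsilon}-\bar G^\epsilon$ is nonincreasing in $x$ and positive at $L$. Hence, for large $n$, the functions $w=u(t_n)-\bar u^{2\epsilon}$ and $z=\theta(t_n)-\bar\theta^{2\epsilon}$ satisfy
$$bw-z_x<0\ \text{ a.e.},\qquad z(L)<0 .$$
On a component of $\{z>0\}$ we would have $w>0$, so $z_x>0$, although $z$ vanishes at its right end. Thus $z\le0$. Where $z<0$ we have $w<0$. Almost everywhere on $\{z=0\}$ we have $z_x=0$, so again $w<0$. The bound persists after $t_n$ by monotonicity. ∎

## 4 Exact Estimation of the Enthalpy Profile

**Theorem 1.** *For every $t_f>\tau$ there is $\epsilon_1>0$ with the following property. If two solutions lie in $\mathcal N(\epsilon_1)$ on $[0,t_f]$ and have the same $U$, $Y_1$ and $Y_2$ on $(0,t_f)$, then they coincide at time $t_f$.*

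States in $\mathcal N(\epsilon)$ may contain islands of solid near $r$ and of melt near $s$. We first show that these disappear quickly. Put $x_c=(r+s)/2$.

**Lemma 4.** *Let $\eta>0$, and let $\epsilon$ be small depending on $\eta$. Suppose that a solution lies in $\mathcal N(\epsilon)$ on $[0,t_*]$, where $t_*\ge\eta$. Then at time $t_*$:*

*(a) the set $\{\theta<0\}$ is an interval with left end $0$;*

*(b) the set $\{\theta>0\}$ is $(Y_1,L]$, and $u(x,t_*)=u(x-bk,t_*-k)+fk$ for $s-\sigma<x<Y_1$, where $k=4\sigma/b$.*

*Proof.* (a) We use a nodal domain argument, as in [24]. Suppose that $x'<x''$ and $\theta(x',t_*)=0>\theta(x'',t_*)$. Both points are within $\sigma$ of $r$. Let $\pi$ solve $\dot\pi=\alpha_sf-h_s\pi$ with $\pi(t_*)=\theta(x'',t_*)/2$, and put $q=\theta-\pi$. Where $\theta<0$,
$$q_t+bq_x=\alpha_sq_{xx}-h_sq .$$

Consider the rectangle $[r/2,x_c]\times[t_*-\eta',t_*]$. Here $\eta'\le\eta/2$ is fixed independently of $\epsilon$, and is so small that $\pi>\bar\theta(r/2)/2$. Then $q<0$ on the left side and $q>0$ on the right side. On the bottom, $\pi\le-\alpha_sf\eta'$, so the zeros of $q$ lie in a fixed compact subinterval of $(0,r)$. There $\theta_x>0$, by (9) and interior estimates. Hence $q$ changes sign exactly once along the parabolic boundary.

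Every component of $\{q\ne0\}$ meets the parabolic boundary. Otherwise, take the first point of the component at which $|q|$ reaches a small level below $|\pi(t_*)|$. There $\theta<0$ and $|q|$ has a spatial maximum, so $|q|_t<0$, which is impossible.

Thus $(x',t_*)$ is joined within $\{q>0\}$ to the right part of the parabolic boundary, and $(x'',t_*)$ is joined within $\{q<0\}$ to the left part. Since $x'<x''$, these paths cross, a contradiction.

(b) Downstream of $x_c$, molten particles stay molten. Indeed, suppose that $\theta>0$ on a short closed interval. Take $\ell$ plus a small, rapidly decaying multiple of the first Dirichlet eigenfunction of that interval, move it at speed $b$, and extend it by $0$. This is a subsolution, and Lemma 1 applies until the interval has passed $s+\sigma$.

For $|x-s|\le\sigma$, put $B(x)=\int_0^k\theta(x-bt,t_*-t)\,dt\ge0$. By the preceding paragraph, $B(x)>0$ exactly when $\theta(x,t_*)>0$. Integrating (1) along particle paths gives
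$$B''=u(x,t_*)-\big[u(x-bk,t_*-k)+fk\big]+(h_l/\alpha_l)B .$$
The bracket is at most $\ell-K/b+C\epsilon<\ell$. Hence $B$ is convex where it is positive. Since $B(s-\sigma)=0$, it vanishes between $s-\sigma$ and any other zero. This proves the first claim, and $B''=0$ gives the second. ∎

*Proof of Theorem 1.* Let $3\eta=t_f-\tau$, and let $w,z$ be the differences of the enthalpies and temperatures. Near $x=0$, $z$ solves a heat equation with constant coefficients and zero Cauchy data, so its extension by zero is also a solution. Such solutions are analytic in $x$. Therefore $\theta_1=\theta_2$ up to the first zero of either. By Lemma 4(a), $z=0$ on $(0,s-\sigma)$ for $t\ge\eta$.

In this region $w_t+bw_x=0$, and $w=0$ for $x<r-\sigma$. Hence $w=0$ on $(0,s-\sigma)$ for $t\ge\tau+\eta$.

For $t\ge\tau+2\eta$, Lemma 4(b) extends this to $x<Y_1$, while both solutions are molten for $x>Y_1$. So $z=\alpha_lw$ on all of $(x_c,L)$, and there $w_t+bw_x=\alpha_lw_{xx}-h_lw$. Since $w$ vanishes near $x_c$, analyticity gives $w=0$. Weak continuity extends this to time $t_f$. ∎

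## 5 Control Design of the Feed Enthalpy

**Theorem 2.** *For small $\epsilon$ and every initial state in $\mathcal N(\epsilon)$, there is a continuous admissible input with $|U-U^*|\le\sqrt\epsilon$ such that*
$$u(\cdot,t)=\bar u\qquad\text{for all }t\ge\tau+C|\log\epsilon|^{-1/4}.$$
*The input equals $U^*$ for $t\ge C|\log\epsilon|^{-1/4}$.*

The proof occupies the rest of this section.

### 5.1 Time slices that follow the particles

Define
$$\Sigma(t_0)=\big\{(x,t):\ t\ge t_0+\min\{\tau,(x-r)^+/b\}\big\}.$$
For small $\sigma\ge C_0\epsilon$, put $x_1=r+\sigma$, $x_2=s-\sigma$ and $\tau'=(x_2-x_1)/b$.

**Lemma 5.** *Let $u$ be $\epsilon$-close on $\Sigma(t_0)$, and let $t_1\ge t_0+2\sigma/b$. Replace the input after $t_1$ by any input with $|U-U^*|\le\epsilon$. Then the new solution is $\epsilon$-close on $\Sigma(t_0)$, and it equals $u$ on $(x_2,L)$ up to time $t_1+\tau'$.*

*Proof.* For $t_1\le t\le t_1+\tau'$, the solutions $u$ and $\bar u^{\pm\epsilon}$ are mushy near the path $x=x_1+b(t-t_1)$. Glue $\bar u^{\pm\epsilon}$ upstream to $u$ downstream. By Lemma 1, the new solution lies between these two glued solutions. It is therefore $\epsilon$-close upstream of the path and equal to $u$ downstream. At time $t_1+\tau'\ge t_0+\tau$ it lies in $\mathcal N(\epsilon)$, and it stays there. ∎

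### 5.2 Two moment problems

Let $\Phi(x,\mu)$ solve $\alpha_s\Phi''+b\Phi'+(\mu-h_s)\Phi=0$ with $\Phi(0)=1$ and $\Phi'(0)=0$. The characteristic functions of the solid and of the melt are
$$D_s(\mu)=\Phi(r,\mu),\qquad D_l(\mu)=b\Psi_x(s,\mu)+\mu\Psi(s,\mu).$$
Denote their zeros by $\nu_n$ and $\mu_n$, $n\ge1$. Put $\phi_n=\Phi(\cdot,\nu_n)$ and $\psi_n=\Psi(\cdot,\mu_n)$.

Both eigenvalue problems are self-adjoint and positive, with compact resolvent. The first is posed in $L^2(e^{bx/\alpha_s}dx)$ on $(0,r)$. The second is posed in $L^2\big(e^{bx/\alpha_l}(dx+\frac{\alpha_l}b\delta_s)\big)$ on $[s,L]$, with the form
$$\int_s^Le^{bx/\alpha_l}\big(\alpha_l\varphi'^2+h_l\varphi^2\big)dx+b\,e^{bL/\alpha_l}\varphi(L)^2,\qquad\varphi\in H^1(s,L).$$
So the zeros are positive and the eigenfunctions form orthogonal bases. Lagrange's identity shows that the zeros are simple.

Writing $\mu=h_i+b^2/(4\alpha_i)+\alpha_ik^2$ in each phase, we have
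$$\Phi=e^{-\frac{bx}{2\alpha_s}}\Big(\cos kx+\frac{b\sin kx}{2\alpha_sk}\Big),\qquad\Psi=e^{\frac{b(L-x)}{2\alpha_l}}\Big(\cos k(L-x)+\frac{b\sin k(L-x)}{2\alpha_lk}\Big).$$
Up to constant factors, $D_s=\cos kr+O(1/k)$ and $D_l/\mu=\cos k(L-s)+O(1/k)$. These expansions may be differentiated in $k$. Consequently,
$$\begin{gathered}\nu_n,\mu_n\asymp n^2,\qquad|D_s'(\nu_n)|,\ |D_l'(\mu_n)|,\ |\psi_n(s)|\ge c/n,\\ |\phi_n|\le C,\qquad|\psi_n^{(j)}|\le Cn^j\ \ (j\le2),\qquad\|\psi_n\|_{L^2(s,L)}\ge c .\end{gathered} \tag{10}$$
The bound on $\psi_n(s)$ follows from $\mu_n\psi_n(s)=-b\psi_n'(s)$.

Let $0<d\le1$. Say that $g$ has *size* $M$ if $|g^{(j)}|\le M(C/d)^jj!^{3/2}$ for all $j\ge0$. An entire function with $|Q(\mu)|\le Ce^{C\sqrt{|\mu|}}$ has Taylor coefficients bounded by $C^{k+1}/k!^2$. We also have $(j+k)!\le2^{j+k}j!\,k!$ and $\sum_k(C/d)^kk!^{-1/2}\le e^{C'/d^2}$. Therefore
$$g\text{ has size }M\quad\Longrightarrow\quad Q(-\partial_t)g\text{ has size }Me^{C/d^2}. \tag{11}$$

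**Lemma 6.** *If $|a_n|\le Mn$, there is $g\in C_c^\infty(0,d)$ of size $Me^{C/d^2}$ with $\int e^{\mu_nt}g\,dt=a_n$ for all $n$. The same holds with $\nu_n$ in place of $\mu_n$.*

*Proof.* Let $\chi$ be a rescaled Gevrey cutoff of size $C$, equal to $1$ for $t\le d/3$ and to $0$ for $t\ge2d/3$. Put
$$g_n=D_l(-\partial_t)\big[\chi e^{-\mu_nt}\big]\big/D_l'(\mu_n).$$
Since $D_l(\mu_n)=0$, this function is supported in $[d/3,2d/3]$. On that interval, $\chi e^{-\mu_nt}$ has size $Ce^{-\mu_nd/6}$. By (10) and (11), $g_n$ has size $ne^{-\mu_nd/6}e^{C/d^2}$.

Integration by parts for $\mu>\mu_n$, followed by analytic continuation, gives
$$\int e^{\mu t}g_n\,dt=\frac{D_l(\mu)}{D_l'(\mu_n)(\mu-\mu_n)}\int(-\chi')e^{(\mu-\mu_n)t}dt .$$
This equals $1$ at $\mu_n$ and $0$ at the other zeros. Take $g=\sum a_ng_n$. The proof for $D_s$ is the same. ∎

### 5.3 One correction step

**Proposition 2.** *Let $\epsilon$ be small and $d=|\log\epsilon|^{-1/4}$. Suppose that a solution has input $U^*$ after $t_0$ and is $\epsilon$-close on $\Sigma(t_0)$. Then one can add to the input a function $V\in C_c^\infty(t_0+d,t_0+3d)$, with $|V|\le\epsilon^{0.98}$, so that the new solution is $\epsilon^{1.1}$-close on $\Sigma(t_0+6d)$.*

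*Proof.* Put
$$t_k=t_0+kd,\qquad\hat\epsilon=\epsilon^{0.98},\qquad\sigma=C_0\hat\epsilon,\qquad\eta=\epsilon^{1.12},\qquad\delta=d^6 .$$
As $\epsilon\to0$, the quantities $e^{C/d^2}$ and $1/\delta$ are $\epsilon^{-o(1)}$, whereas $e^{-bd/(2\delta)}\le\epsilon$. Write $w=u-\bar u$ and $z=\theta-\bar\theta$.

*Step 1: the input.* On $(0,r)$, for $t\ge t_1$, let $p$ solve
$$\begin{gathered}p_t=\alpha_sp_{xx}-bp_x-h_sp,\qquad(bp-\alpha_sp_x)(0,t)=bV,\\ p(r,t)=0,\qquad p(\cdot,t_1)=z(\cdot,t_1)/\alpha_s .\end{gathered} \tag{12}$$
The moments $p_n=\int p\phi_n$ satisfy $\dot p_n=-\nu_np_n+bV$ and $|p_n(t_1)|\le C\epsilon$. By Lemma 6, there is $V$ on $(t_1,t_2)$ with $|V|\le\epsilon^{0.99}$ such that $p(\cdot,t_2)=0$.

With this first correction, the solution is $\epsilon^{0.99}$-close on $\Sigma(t_0)$, by Lemma 5. So the delayed moments of the melt,
$$w_n(t)=\int_{x_2}^Lw(x,t+\tau')\psi_n(x)\,dx,$$
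satisfy $|w_n(t_2)|\le C\epsilon^{0.99}$. By Lemma 6 and (10), choose $g\in C_c^\infty(t_2,t_3)$ with
$$w_n(t_2)+b\psi_n(s)\int e^{\mu_n(t-t_2)}g\,dt=0\qquad\text{for all }n. \tag{13}$$

Let $P(x,\mu)$ solve $\alpha_sP''-bP'+(\mu-h_s)P=0$ with $P(r)=0$ and $\alpha_sP'(r)=-b$. For $t\ge t_2$, set
$$p=P(x,-\partial_t)g,\qquad V=p(0,t)-(\alpha_s/b)\,p_x(0,t).$$
By (11), this continues the solution of (12), and $|V|\le\hat\epsilon$. Its outflow is $-\alpha_sp_x(r,t)=bg(t)$, and $p=0$ for $t\ge t_3$.

Apply Lemma 5 again, at time $t_2$. The second correction leaves $w_n(t_2)$ unchanged, and the final solution is $\hat\epsilon$-close on $\Sigma(t_0)$. From now on $u,w,z$ refer to this solution.

*Step 2: the solid.* The function $E'(x-r)\asymp r-x$ is a stationary solution of the equation in (12) with positive inflow. Positive constants are supersolutions. The maximum principle and (9) give $|p|\le C\hat\epsilon(r-x+\hat\epsilon)$.

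Thus $p$ and $z$ are both $O(\hat\epsilon^2)$ on $[r-\sigma,r]$. On $(0,r-\sigma)$, the functions $p$ and $w=z/\alpha_s$ solve the same equation with the same inflow and initial data. Hence
$$|z/\alpha_s-p|\le C\hat\epsilon^2\qquad\text{on }(0,r),\ \ t\ge t_1 . \tag{14}$$

Transport through the melting zone gives
$$m(t):=w(x_1,t)=w(x_2,t+\tau'),\qquad|m|\le C\hat\epsilon .$$
Let $\phi=\Phi(\cdot,0)$ and $I=\int_0^{x_1}w\phi-\int_0^rp\phi$. By (9) and (14), $|I|\le C\hat\epsilon^2$. For $t\ge t_2$,
$$\dot I=bg\,\phi(r)-bm\,\phi(x_1)+b\int_0^{x_1}(w-z/\alpha_s)\phi'\,dx .$$
The last integrand is $O(\hat\epsilon)$ and is supported in $|x-r|\le\sigma$. Since $\phi(r)\ne0$, we obtain
$$m=g-\frac{\dot I}{b\phi(r)}+O(\hat\epsilon^2). \tag{15}$$

*Step 3: the melt.* Testing (1) with $\psi_n$ on $(x_2,L)$ gives
$$\dot w_n=-\mu_nw_n+b\psi_n(x_2)m+\int_{x_2}^L(w-z/\alpha_l)(b\psi_n'+\mu_n\psi_n)\,dx .$$
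The first factor in the integral is bounded and supported in $|x-s|\le\sigma$. The second vanishes at $s$, so it is $O(n^3\sigma)$ on that set. Thus
$$\dot w_n=-\mu_nw_n+b\psi_n(s)m+O(n^3\hat\epsilon^2).$$
Insert (15) in Duhamel's formula, integrate the term $\dot I$ by parts, and use (13). This gives $|w_n(t)|\le Cn\hat\epsilon^2$ for $t\ge t_3$.

Moving the mass of $w$ on $|x-s|\le\sigma$ to the point $s$ changes $w_n$ by $O(n\hat\epsilon^2)$. A function $\varphi\in C_c^\infty(s+\sigma,L)$ has a uniformly convergent expansion in the $\psi_n$ on $[s,L]$, with coefficients $O(n^{-4}\|\varphi\|_{C^4})$. Therefore
$$\Big|\int w\varphi\,dx\Big|\le C\hat\epsilon^2\|\varphi\|_{C^4}\qquad\text{for }t\ge t_3+\tau .$$

On $(s+\sigma,L)$, $w$ is an $O(\hat\epsilon)$ solution of a linear heat equation with $w_x(L,t)=0$. Hence $|w_x|\le C\hat\epsilon/\delta$ on $[s+\delta/2,L]$ at these times. Taking for $\varphi$ a bump of integral one and width $\hat\epsilon^{1/6}$ gives
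$$|w|\le C\hat\epsilon^{7/6}/\delta=o(\eta)\qquad\text{on }[s+\delta/2,L],\ \ t\ge t_3+\tau . \tag{16}$$

*Step 4: the end of the solid zone.* Put $A(t)=C_1\sigma e^{-bt/(2\delta)}$, where $C_1$ is a large constant. For $\xi=x-r\in(-\delta,\delta)$ and $t\ge t_3$, define
$$u^\pm=E(\xi\pm\zeta),\qquad\zeta=\eta+A(t-t_3)(1+\xi/\delta).$$
Then $0<\zeta_x<1$ and $\zeta_t+b\zeta_x\ge0$. The residual $u_t+G_x-F$ of $u^\pm$ has no singular part, and it equals
$$\pm E'(\zeta_t+b\zeta_x)-\alpha_sE''(\pm2\zeta_x+\zeta_x^2),$$
where $E''$ is read as $0$ in the mushy part. So $u^+$ is a supersolution and $u^-$ is a subsolution.

For $x\le r-\delta/2$ and $t\ge t_3$, (14) gives $|w|\le C\hat\epsilon^2=o(\eta\delta)$. There $u$ lies between $E(x-r-\eta)$ and $E(x-r+\eta)$. For $\xi\ge-\delta/2$ and $t=t_3$, we have $\zeta\ge\sigma$, so $\hat\epsilon$-closeness gives $u^-\le u\le u^+$. At $\xi=\delta$ all three temperatures vanish.

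Lemma 1, cases (b) and (d), now gives $u^-\le u\le u^+$. For $t\ge t_4$ we have $\zeta\le2\eta$. Transporting this bound through the melting zone gives
$$E(x-r-2\eta)\le u\le E(x-r+2\eta)\qquad\text{on }\Sigma(t_4)\cap\{x<s-\sigma/4\}. \tag{17}$$

*Step 5: the melt front.* Now let $\xi=x-s\in(-\delta,\delta)$. Take the particle path that enters this interval at time $t_4+\tau$. Consider the mushy solution equal to $E(x-r-2\eta)$ upstream of the path and to $E(x-r-\sigma)$ downstream. By Lemma 1, cases (a) and (d), it lies below $u$. Hence
$$u\ge E(x-r-2\eta)\qquad\text{for }|\xi|<\delta,\ \ t\ge t_5+\tau . \tag{18}$$

For $t\ge t_5+\tau$, put
$$\zeta=2\eta+A\cdot\big(1-\tfrac14(1+\xi/\delta)^2\big),\qquad A=A(t-t_5-\tau).$$
Define $S^\pm(t)$ by $S^\pm\pm\zeta(S^\pm,t)=s$, and set
$$u^\pm=\begin{cases}E(x-r\pm2\eta),&x<S^\pm,\\ \ell+v(x\pm\zeta),&x>S^\pm .\end{cases}$$
The residual vanishes for $x<S^\pm$. For $x>S^\pm$ it equals
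$$\pm v'(\zeta_t+b\zeta_x-\alpha_l\zeta_{xx})-\alpha_lv''(\pm2\zeta_x+\zeta_x^2)=\pm\frac{KA}{2\delta^2}\big(1+o(1)\big).$$

At $S^\pm$ we have $\xi=o(\delta)$, and the enthalpy jump is $K/b+O(A)$. Moreover,
$$\zeta_x=-\frac A{2\delta}\big(1+o(1)\big),\qquad\dot S^\pm=\frac{\mp\zeta_t}{1\pm\zeta_x}=\pm\frac{3bA}{8\delta}\big(1+o(1)\big).$$
The Dirac mass of the residual therefore has coefficient
$$\big(K/b+O(A)\big)(b-\dot S^\pm)-K(1\pm\zeta_x)=\pm\frac{KA}{8\delta}\big(1+o(1)\big).$$
So $u^+$ is a supersolution and $u^-$ is a subsolution.

At time $t_5+\tau$ we have $\zeta\ge7C_1\sigma/16$ for $\xi\le\delta/2$. The inequalities $u^-\le u\le u^+$ then hold upstream of $S^\pm$ by (17) and (18). Downstream, they follow from $\hat\epsilon$-closeness for $\xi\le\delta/2$, if $C_1$ is large, and from (16) for $\xi\ge\delta/2$. The inflows at $\xi=-\delta$ are ordered by (17), and the temperatures at $\xi=\delta$ are ordered by (16). By Lemma 1, $u^-\le u\le u^+$ at all later times.

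For $t\ge t_6+\tau$ we have $\zeta\le3\eta$. Together with (16) and (17), this shows that $u$ is $C\eta$-close on $\Sigma(t_6)$. Finally, $C\eta\le\epsilon^{1.1}$. ∎

### 5.4 Iteration

*Proof of Theorem 2.* With input $U^*$, the solution is $\epsilon$-close on $\Sigma(0)$. Apply Proposition 2 successively with the radii $\epsilon^{1.1^n}$, $n\ge0$. The corrections have disjoint supports, and their amplitudes are at most $\epsilon^{0.98}$ and tend to zero. The total duration is
$$t_\infty=6|\log\epsilon|^{-1/4}\sum_{n\ge0}1.1^{-n/4}.$$
After $n$ corrections, the solution lies in $\mathcal N(\epsilon^{1.1^n})$ for $t\ge t_\infty+\tau$. The inputs converge uniformly, so by (5) the limiting solution equals $\bar u$ at these times. ∎

## 6 Theoretical Analysis of the Closed Loop

A *feedback* is a causal map from measurements to admissible inputs for which the closed loop has a unique solution on every time interval. It *rests at the steady state* if it returns $U^*$ for as long as its measurements are those of $\bar u$.

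Given $t_f>2\tau$ and a small $\epsilon_0$, we repeat the following law with period $t_f$.

1. During the first half of the period, apply $U^*$ and record $Y_1$ and $Y_2$.
2. Test whether some solution that starts in $\mathcal N(\epsilon_0)$ produces this record. If so, let $\hat u$ be its state at the half period, which is unique by Theorem 1.
3. If the test succeeds, apply during the second half the input of Theorem 2 for $\hat u$, using the least $\epsilon$ with $\hat u\in\mathcal N(\epsilon)$. If the test fails, or if $\hat u=\bar u$, apply $U^*$.

This feedback rests at the steady state. We can now state the main result.

**Theorem 3.** *Let Assumptions 1–3 hold, and let $\tau$ be given by (8).*

*(i) Let $t_f>2\tau$, and let $\epsilon_0$ be sufficiently small. The feedback above satisfies $|U-U^*|\le\sqrt{\epsilon_0}$. A solution that starts in $\mathcal N(\epsilon)$, with $\epsilon\le\epsilon_0$, stays in $\mathcal N(\sqrt\epsilon)$ and equals $\bar u$ for $t\ge t_f$. Every solution with bounded initial data equals $\bar u$ after a finite time, which is uniform on bounded subsets of $L^\infty$.*

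*(ii) If $t_f<\tau$, every $\mathcal N(\epsilon)$ contains a state that no admissible input steers to $\bar u$ by time $t_f$.*

*(iii) If $t_f<2\tau$, every $\mathcal N(\epsilon)$ contains a state that no feedback resting at the steady state steers to $\bar u$ by time $t_f$, even if its measurement is the entire temperature field.*

*(iv) Every $\mathcal N(\epsilon)$ contains a state that no feedback from $Y_2$ alone, resting at the steady state, steers to $\bar u$ in finite time.*

Theorem 2 and part (ii) identify $\tau$ as the infimal time for a known initial state. Parts (i) and (iii) identify $2\tau$ as the infimal time for temperature feedback.

### 6.1 Stability analysis

*Proof of (i).* Let $\epsilon_1$ be given by Theorem 1 for the horizon $t_f/2$. Choose $\epsilon_0$ so small that $2\sqrt{\epsilon_0}\le\epsilon_1$, that Lemma 3 applies to $\sqrt{\epsilon_0}$, and that the time in Theorem 2 is at most $t_f/2$. The bound on the input holds by construction.

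If the initial state lies in $\mathcal N(\epsilon)$ with $\epsilon\le\epsilon_0$, the first test succeeds and $\hat u$ is the true state. Theorem 2 and the invariance of $\mathcal N(\sqrt\epsilon)$ give the local claim.

For general data, Lemma 3 shows that the solution eventually remains in $\mathcal N(2\sqrt{\epsilon_0})\subset\mathcal N(\epsilon_1)$. In any later period, a successful test returns the true state by Theorem 1, and the period ends at $\bar u$. While the tests fail, the input is $U^*$. Lemma 3 then brings the solution into $\mathcal N(\epsilon_0)$ within a fixed time, and the next test succeeds. ∎

### 6.2 Optimality of the settling times

Admissible inputs may be arbitrarily cold, and can freeze the whole melting zone. The next lemma shows that this cannot help.

**Lemma 7.** *Let $t_f<\tau$, and let $\epsilon$ be small depending on $t_f$. Suppose that $u_0\in\mathcal N(\epsilon)$, $u_0\ge\bar u$, $u_0\ne\bar u$, and $u_0=\bar u$ on $(0,x_c)$. Then no admissible input steers $u_0$ to $\bar u$ by time $t_f$.*

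*Proof.* Let $u^*$ be the solution with input $U^*$. Then $w=u^*-\bar u\ge0$. Testing with $\varphi=L^2+2\alpha_lL/b-x^2>0$ produces no boundary terms, so
$$\frac d{dt}\int w\varphi\ge-C\int w\varphi . \tag{19}$$
Hence $u^*$ never equals $\bar u$.

Suppose that an admissible input steers $u_0$ to $\bar u$ by time $t_f$. Continuing it by $U^*$, we may assume that its solution satisfies $u(t_f)=\bar u$. Fix $a>0$ with $3a<\min\{b(\tau-t_f),\,x_c-r\}$, and let $\sigma<a$. On the moving interval $J_t=(r+a+bt,\ r+2a+bt)$, $0\le t\le t_f$, the solution $u^*$ is mushy and equals $\bar u$.

The function $(f/b)\min\{x,\max\{bt,x-r\}\}$ is a mushy solution on $(0,s)$ with input $0$, and it also equals $\bar u$ on $J_t$. Glue it upstream to $u^*$ downstream, and call the result $\hat u$. Since $U\le0$, Lemma 1 gives $u\le\hat u$. In particular, $u\le\bar u$ on $J_t$.

Fix $t'<t_f$. For $t\ge t'$, replace $\hat u$ on $J_t$ by
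$$\max\{u(x-b(t-t'),t'),0\}+f(t-t').$$
These values lie in $[0,\ell)$, so the result is again a solution, and it dominates $u$ at time $t'$. Comparison at time $t_f$ gives $\max\{u(\cdot,t'),0\}\ge\bar u>0$ on $J_{t'}$. Therefore $u=\bar u$ on $J_t$ for all $t\le t_f$.

We can now glue $\bar u$ upstream to $u$ downstream. This solution has initial state $u_0$ and input $U^*$, so it is $u^*$. It equals $\bar u$ at time $t_f$, contradicting (19). ∎

*Proof of (ii)–(iv).* For (ii), add to $\bar u$ a small nonnegative bump supported in $(x_c,s)$, and apply Lemma 7.

For (iii), choose $t'$ with $\max\{t_f,\tau\}/2<t'<\tau$. Let $\varphi\ge0$ be a small nonzero bump supported in $(r,s-bt')$. On $[0,t']$, the function $\bar u(x)+\varphi(x-bt)$ is a solution with input $U^*$, and its temperature field is that of $\bar u$. It is therefore the closed-loop solution. At time $t'$ the bump lies beyond $x_c$. By Lemma 7, this state cannot be steered to $\bar u$ within a further time $t'$, and $2t'>t_f$.

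For (iv), take the same initial state and the input $U^*$. Lemma 1 on $(0,x_c)$ shows that the solution equals $\bar u(x)+\varphi(x-bt)$ there for all time. So $Y_2$ keeps its steady value, and this is the closed-loop solution. By (19), it never reaches $\bar u$. ∎

## 7 Numerical Example

The polyethylene data of [1] give $\ell=3.72\times10^7$ J/m³ and $\alpha_l=1.57\times10^{-7}$ m²/s, with $q_m=100$ W/m². The coefficient $\bar h$ is not listed there. We therefore use the time the barrel needs to supply the latent heat,
$$\tau_m=\frac\ell f=\frac{\rho_s\Delta H}{\bar h(T_b-T_m)} .$$
Assumption 2 holds at all three speeds simulated in [1] as soon as $\tau_m>0.04$ s. Assumption 3 holds whenever $s\ge b\tau_m$. By (7) and (8),
$$0<\tau_m-\tau\le\max\Big\{\frac{\alpha_l}{b^2},\ \frac{q_m}{b\ell}\tau_m\Big\}.$$
For $b\ge2$ mm/s, the right side is at most $\max\{0.04\text{ s},\,0.0014\,\tau_m\}$. The optimal settling times are thus essentially $\tau_m$ and $2\tau_m$. A hotter barrel shortens them, while the screw speed has almost no effect.

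## 8 Conclusions

Above an explicit screw speed, an extruder with a hot barrel operates with a melting zone. This zone delays the action of the inlet by $\tau$ and hides perturbations from temperature sensors for a further time $\tau$. We proved that these are the only obstructions to fast local recovery, and that a feedback from the two measurements of [1] settles globally in finite time.

The feedback assumes an exact model and exact measurements, and its estimator is defined by consistency with the data. A recursive implementation, robustness to noise, and the borderline horizons $\tau$ and $2\tau$ are not treated here.
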